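\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{Def}[thm]{Definition}
\newtheorem{Question}{Question}
\newtheorem*{Notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Convergence Rates and Asymptotic Normality of Kernel Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

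\begin{document}
\maketitle

\begin{abstract}
Kernel dimension reduction (KDR) estimates the central subspace of a regression by minimizing a kernel ridge regression objective over projections of the input. Fukumizu, Bach and Jordan proved in 2009 that it is consistent if the ridge parameter satisfies $\eps_n\to0$ and $\sqrt n\,\eps_n\to\infty$. Its rate of convergence and its limit law have remained open. We determine both, for inputs whose density is bounded above and below on a convex body.

To first order, the error is an average of independent variables plus the first variation of the population objective at the true subspace. With a Gaussian kernel of shrinking bandwidth and a sufficiently smooth link, KDR is $\sqrt n$-consistent and asymptotically normal. This holds for subspaces of any dimension, with no linearity or smoothness condition on the input distribution. With a fixed Gaussian kernel, a link in its Hilbert space and $\eps_n=n^{-\beta}$, $0<\beta\le1$, the rate is $n^{-\beta/2}$, and this exponent is sharp. In the range $\beta<1/2$ of the original consistency theorem, the worst-case rate is therefore slower than $n^{-1/4}$.
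\end{abstract}

\section{Introduction}

\subsection{Kernel dimension reduction problem}

Let $X$ be a random vector in $\R^m$ and let $Y$ be a response. In \emph{sufficient dimension reduction} \cite{Li91,Cook} one looks for the smallest subspace $\cS_0\subset\R^m$ such that $Y$ is independent of $X$ given the projection of $X$ onto $\cS_0$. It is called the \emph{central subspace}. We take its dimension $d$, with $1\le d<m$, as known.

\emph{Kernel dimension reduction} \cite{FBJ04,FBJ09} estimates $\cS_0$ from an i.i.d.\ sample $(X_i,Y_i)_{i\le n}$ as follows. Choose a kernel $k_Y$ for the response, a radial kernel $k_n$ on $\R^d$, and a ridge parameter $\eps_n$. For a $d\times m$ matrix $U$ with orthonormal rows, let $G_U$ and $G_Y$ be the centered Gram matrices of $(UX_i)$ and $(Y_i)$. The estimator is the row space of
\begin{equation}\label{eq:KDR}
\hat U\in\operatorname*{argmin}_U\ \Tr\big[G_Y(G_U+n\eps_nI)^{-1}\big].
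\end{equation}
The method needs no slicing and no ellipticity of $X$, and the response may live in any space that carries a kernel.

Fukumizu, Bach and Jordan \cite{FBJ09} proved, under regularity conditions, that (\ref{eq:KDR}) is consistent when the kernel is fixed and
\begin{equation}\label{eq:FBJ}
\eps_n\to0,\qquad \sqrt n\,\eps_n\to\infty .
\end{equation}
Their theorem gives neither a rate nor a limit law, and to our knowledge none has been proved since. This paper supplies both.

\subsection{Blurring and reparametrization}

Two informal examples show which effects have to be balanced.

\begin{eg}
Let $X=(Z,W)\in\R^2$, let $Y$ depend on $X$ through $Z$, and let $W$ be independent of $Z$. Tilting the projection by a small angle $\theta$ replaces $Z$ by roughly $Z+\theta W$. This \emph{blurs} the index, and the loss of fit is of order $\theta^2$. Sampling noise changes the objective by about $\theta/\sqrt n$. One expects an error of order $n^{-1/2}$.
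\end{eg}

\begin{eg}
Now let $\mu(Z)=\E[W|Z]$ be nonconstant. The tilted index is roughly
\[
Z+\theta\mu(Z)+\theta\,(W-\mu(Z)).
\]
Only the last term blurs. The middle term \emph{reparametrizes} the index. The fitted function can undo it, but its Hilbert norm then changes to first order in $\theta$. The penalty therefore favors a tilt in one direction, and this may matter more than the noise.
\end{eg}

\subsection{Overview of this paper}

\begin{Question}
Can KDR attain the rate $n^{-1/2}$, and what is its limit law?
\end{Question}

\begin{Question}
What is its rate under the tuning (\ref{eq:FBJ})?
\end{Question}

By the \emph{link} we mean the function that sends the true projection of $X$ to $\E[k_Y(\cdot,Y)|X]$. The answers are arranged as follows.

\begin{enumerate}
\item Section \ref{sec:setup} states the main result, Theorem \ref{thm:main}. In normal coordinates at $\cS_0$, the error is
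\[
\hat\theta_n=H^{-1}\Big(\frac1n\sum_{i=1}^n\psi(X_i,Y_i)+b_n\Big)+o_P(n^{-1/2}+|b_n|).
\]
Here $H$ and $\psi$ are explicit and do not depend on the input kernel, and $-b_n$ is the first variation of the population objective. Under the hypotheses of the theorem, $\sqrt n$-consistency is thus equivalent to $b_n=O(n^{-1/2})$.

\item Sections \ref{sec:uniform} and \ref{sec:variation} prove the expansion. We localize the global minimizer, show that the second variation of the empirical objective is close to $H$ throughout the resulting neighborhood, and expand the first variation at $\cS_0$. We also obtain confidence regions (Corollary \ref{cor:wald}).

\item Section \ref{sec:gaussian} answers Question 1 for Gaussian kernels with shrinking bandwidth. A suitably tuned KDR estimator is $\sqrt n$-consistent and asymptotically normal if the link has H\"older smoothness $s>1+3d/2$. If the conditional mean of $X$ given its true projection is also smooth, then $s>1+d/2$ suffices. Neither threshold involves $m$.

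\item Section \ref{sec:fixed} treats a fixed kernel and a link in its Hilbert space. The choice $\eps_n\asymp1/n$ always gives the central limit theorem. For the Gaussian kernel and $\eps_n=n^{-\beta}$, $\beta\le1$, the sharp worst-case exponent is $\beta/2$. There is also an analytic model with uncorrelated inputs in which the error has exact order $n^{-1/2}+\eps_n$. These results answer Question 2.
\end{enumerate}

\subsection{Related Work}

Other estimators of the central subspace have limit theorems. Sliced inverse regression \cite{Li91} attains the rate $n^{-1/2}$ under a linearity condition on $X$. Xia \cite{Xia} obtains this rate by local linear smoothing when $d\le3$, and points to higher order smoothing for larger $d$. Ma and Zhu \cite{MaZhu} describe the influence functions of the semiparametric model and build estimators from them. Gradient-based KDR \cite{FL} replaces (\ref{eq:KDR}) by an eigenvalue problem, and the rates proved for it in \cite{FL} are slower than $n^{-1/2}$. None of these results applies to the minimizer (\ref{eq:KDR}).

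For kernel ridge regression with a learned linear map, Chen, Li, Liu and Ruan \cite{CLLR} prove consistency of the subspace and of its dimension, and Huang et al.\ \cite{Huang} bound the excess risk. Li and Ruan \cite{LR}, extending \cite{CLLR}, express the first variation of the population objective through pairs of residuals. Lemma \ref{lem:pairs} below is their formula for a Hilbert space valued response.

The closest limit theorems concern semiparametric least squares with a scalar response, notably \cite{Ichimura} and the penalized estimators of \cite{MvdG,KP}. Our influence function has the same form as in that literature. For partially linear models it is classical that the penalty biases the parametric part unless one undersmooths \cite{Rice}, and that the bias is bounded by a product of two approximation errors \cite{DN}. We use both ideas. The additional work here comes from a projection that enters nonlinearly, a response in an infinite dimensional space, and a projected input whose support moves with $U$ and whose density may vanish at the boundary.

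\section{Minimization problem}\label{sec:setup}

\subsection{Ridge regression form}

Assume that $k_Y$ is measurable, that $k_Y(y,y)\le1$, and that its reproducing kernel Hilbert space $\cG$ is separable. Put $\Phi=k_Y(\cdot,Y)\in\cG$. Let
\[
k_n(z)=\int_{\R^d}e^{i\omega\cdot z}\kappa_n(\omega)\,d\omega,
\]
where $\kappa_n$ is a strictly positive radial probability density, and let $0<\eps_n\le1$.

\begin{Notation}
We write $|\cdot|$ for the norm of $\cG$ and for Euclidean and Hilbert--Schmidt norms. The law of $(X,Y)$ is $P$, the empirical measure is $P_n$, and their $L^2$ norms are $\norm{\cdot}_P$ and $\norm{\cdot}_n$. A function that depends on the sample is held fixed when $P$ is applied to it. Constants $C,c>0$ may depend on the model and on the constants in the hypotheses, but not on $n$. We often drop the subscript $n$ from parameters.
\end{Notation}

For a $\cG$-valued function $u(z)=\int e^{i\omega\cdot z}\hat u(\omega)\,d\omega$, set
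\[
\norm{u}_{\cH}^2=\int\frac{|\hat u|^2}{\kappa_n}\,d\omega,\qquad
\norm{u}_{H^p}^2=\int(1+|\omega|^2)^p|\hat u|^2\,d\omega .
\]
Let $\cF$ be the space of functions $f=c+u$ with $c\in\cG$ and $\norm{u}_\cH<\infty$, and write $\norm{f}_\cH=\norm{u}_\cH$. Since $\sup|u|\le\norm{u}_\cH$,
\begin{equation}\label{eq:intercept}
|c|\le\norm{f(UX)}_n+\norm{f}_\cH ,
\end{equation}
and the same holds with $\norm{\cdot}_P$. All the ridge regression problems below therefore have unique minimizers. Define
\begin{equation}\label{eq:Jn}
J_n(U)=\min_{f\in\cF}\ \frac12\norm{\Phi-f(UX)}_n^2+\frac\eps2\norm{f}_\cH^2,
\end{equation}
with minimizer $\hat f_U$. Solving (\ref{eq:Jn}) in each coordinate of $\cG$ gives
\[
J_n(U)=\frac\eps2\Tr\big[G_Y(G_U+n\eps I)^{-1}\big].
\]
So $\hat U$ minimizes $J_n$, and we allow any measurable choice of minimizer. As the kernel is radial, $J_n(U)$ depends only on the row space of $U$.

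\subsection{Model and identifiability}

Choose orthonormal coordinates $X=(Z,W)\in\R^d\times\R^{m-d}$ in which $\cS_0$ is the row space of $U_0=(I\ \ 0)$. We regard functions of $z$ also as functions of $x=(z,w)$. The following assumptions hold throughout.

\begin{itemize}
\item[(A1)] $X$ takes values in a convex body $\Omega\subset\{|x|\le R\}$, and its density on $\Omega$ is bounded above and below by positive constants.
\item[(A2)] $\E[\Phi|X]=g(Z)$ for a $C^1$ function $g:\R^d\to\cG$, the link. Moreover, $\E[\Phi|X]$ is not a function of the projection of $X$ onto a proper subspace of $\cS_0$.
\end{itemize}

If $k_Y$ is characteristic, then $\E[\Phi|X]$ determines the conditional law of $Y$. For the central subspace, (A2) then asks only for differentiability.

Let $\T=\R^{d\times(m-d)}$. For $A,\theta\in\T$ and a function $F$ on $\R^m$, put
\[
\Lambda_A=\begin{pmatrix}0&A\\-A^T&0\end{pmatrix},\qquad
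U_\theta=U_0e^{\Lambda_\theta},\qquad
\cD_AF(x)=DF(x)\Lambda_Ax .
\]
Every $d$-dimensional subspace is the row space of some $U_\theta$ for which the nonzero singular values of $\theta$ are its nonzero principal angles with $\cS_0$. We call this $\theta$ a \emph{coordinate} of the subspace. It is unique when all the angles are less than $\pi/2$. Let $\hat\theta_n$ be a coordinate of the KDR estimator. We may take $\hat U=U_{\hat\theta_n}$.

Write $\xi=\Phi-g(Z)$ and $\mu(Z)=\E[W|Z]$. The effect of a tilt on the link splits as
\[
\cD_Ag=Dg(Z)AW=h_A(Z)+\zeta_A,
\]
where
\[
h_A(z)=Dg(z)A\mu(z),\qquad \zeta_A=Dg(Z)A(W-\mu(Z)).
\]
These variables are bounded, $\E[\xi|X]=0$, and $\E[\zeta_A|Z]=0$. Define an operator $H$ on $\T$, a centered random element $\psi$ of $\T$, and its covariance $V$ by
\[
\ip{HA,A'}=\E\ip{\zeta_A,\zeta_{A'}},\qquad \ip{\psi,A}=\ip{\xi,\zeta_A},\qquad V=\Cov(\psi).
\]

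\begin{lem}[Identifiability]\label{lem:ident}
The operator $H$ is positive definite. For every coordinate $\theta$ and every $C^1$ function $f:\R^d\to\cG$,
\[
|\theta|\le C\norm{f(U_\theta X)-g(Z)}_P ,
\]
with $C$ independent of $f$.
\end{lem}

\begin{proof}
The functions $\partial_1g,\dots,\partial_dg$ are linearly independent in $L^2(\Omega;\cG)$. Otherwise a directional derivative of $g$ would vanish on the convex set $U_0\Omega$, contradicting (A2). Since $X$ has a density, $\Cov(W|Z)$ is almost surely positive definite. So $\ip{HA,A}=0$ forces $Dg(Z)A=0$ almost surely, and hence $A=0$.

By linear independence, there are smooth $\cG$-valued functions $\varphi_1,\dots,\varphi_d$, compactly supported in the interior of $\Omega$, with $\int\ip{\partial_ig,\varphi_j}\,dx=\delta_{ij}$. Let $F=f\circ U_\theta$, and let $v\in\ker U_\theta$ be a unit vector. Then $\partial_vF=0$, so for $j\le d$,
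\[
v_j=\int\ip{\partial_v(g-F),\varphi_j}\,dx=\int\ip{F-g,\partial_v\varphi_j}\,dx .
\]
Thus $|U_0v|\le C\norm{F-g}_P$. The supremum of $|U_0v|$ over such $v$ is the sine of the largest principal angle.
\end{proof}

\subsection{Population first variation}

Let $\bar f$ minimize $\norm{g-f(Z)}_P^2+\eps\norm{f}_\cH^2$ over $\cF$, and let $r=g-\bar f$. The Euler--Lagrange equation is
\begin{equation}\label{eq:EL}
P\ip{r,h}=\eps\ip{\bar f,h}_\cH\qquad\text{for all }h\in\cF .
\end{equation}
Testing it against constants and kernel functions gives
\begin{equation}\label{eq:integral}
\E\, r(Z)=0,\qquad \bar f(z)=\text{const}+\eps^{-1}\E[k_n(z-Z)r(Z)].
\end{equation}
Define the deterministic element $b_n\in\T$ by
\begin{equation}\label{eq:b}
\ip{b_n,A}=P\ip{r,\cD_A\bar f}.
\end{equation}
This is minus the derivative of the population version of (\ref{eq:Jn}) along $t\mapsto U_{tA}$ at $t=0$.

\begin{lem}[cf.\ {\cite[Section 4.2]{LR}}]\label{lem:pairs}
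If $Z'$ is an independent copy of $Z$, then
\[
\ip{b_n,A}=\frac1{2\eps}\,\E\Big[\ip{r(Z),r(Z')}\ \nabla k_n(Z-Z')\cdot A\big(\mu(Z)-\mu(Z')\big)\Big].
\]
In particular, $b_n=0$ if $\mu$ is constant.
\end{lem}

\begin{proof}
In (\ref{eq:b}), replace $W$ by $\mu(Z)$ and insert the derivative of (\ref{eq:integral}). Then symmetrize in $Z$ and $Z'$, using that $\nabla k_n$ is odd.
\end{proof}

The differentiability used here follows from condition (B1) below.

\subsection{Asymptotic expansion}

The conditions on the tuning involve a resolution $N_n$, which bounds the frequencies that the penalty allows, and an error $a_n$ for approximating the link. We also need the error for approximating $h_A$,
\begin{equation}\label{eq:gamma}
\gamma_n^2=\max_{|A|=1}\ \min_{h\in\cF}\ \norm{h(Z)-h_A(Z)}_P^2+\eps_n\norm{h}_\cH^2 .
\end{equation}
The inner minimizer is linear in $A$, and we denote it by $\bar h_A$.

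\begin{Def}\label{def:adm}
The sequence $(k_n,\eps_n)$ is \emph{admissible} if there are $q>2+d/2$ and sequences $N_n\ge1$, $a_n>0$ with the following properties.
\begin{itemize}
\item[(B1)] $(1+|\omega|^2)^q\kappa_n(\omega)\le C\eps_nN_n^{2q}$ for all $\omega$, and $\int|\omega|^4\kappa_n\,d\omega\le CN_n^4$.
\item[(B2)] There are $f_n^*\in\cF$ with
\[
\sup_{|z|\le R}\big(|f_n^*-g|+N_n^{-1}|Df_n^*-Dg|\big)+\sqrt{\eps_n}\norm{f_n^*}_\cH\le Ca_n .
\]
\item[(B3)] With
\[
\ell_n^2=1+\frac{\log n}{n\eps_n},\qquad
\tau_n^2=\frac1n\Big(N_n^d\log n+\frac{a_n^2}{\eps_n}+\ell_n^2\Big),\qquad
\delta_n=a_n+\tau_n,
\]
we have
\[
\gamma_n\to0,\qquad a_n\gamma_n=o\big(\sqrt{\eps_n+1/n}\big),\qquad \ell_nN_n\tau_n\delta_n=o(n^{-1/2}).
\]
\end{itemize}
\end{Def}

Sections \ref{sec:gaussian} and \ref{sec:fixed} verify these conditions for explicit tunings. Since $\sqrt n\,\tau\ge\ell\ge1$, they imply
\begin{equation}\label{eq:small}
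\ell^2N\delta\to0,\qquad\text{and hence } N\le\sqrt n\ \text{ for large }n .
\end{equation}

\begin{thm}[Asymptotic expansion]\label{thm:main}
If $(k_n,\eps_n)$ is admissible, then
\[
\hat\theta_n=H^{-1}(P_n\psi+b_n)+o_P(n^{-1/2}+|b_n|),\qquad |b_n|\le C(a_n\gamma_n+N_na_n^2).
\]
Consequently, $\hat\theta_n=O_P(n^{-1/2})$ if and only if $b_n=O(n^{-1/2})$. If $b_n=o(n^{-1/2})$, then
\begin{equation}\label{eq:CLT}
\sqrt n\,\hat\theta_n\ \Rightarrow\ \mathrm{Normal}(0,H^{-1}VH^{-1}).
\end{equation}
\end{thm}

The next two sections prove this theorem, and admissibility is assumed in both.

\section{Uniform estimates}\label{sec:uniform}

By (B1), every $f=c+u\in\cF$ satisfies
\begin{equation}\label{eq:embed}
\norm{u}_{H^q}\le CN^q\sqrt\eps\norm{f}_\cH,\qquad \sup|D^jf|\le CN^j\norm{f}_\cH\quad(j=1,2).
\end{equation}

\subsection{Derivative estimates}

The density of $UX$ may vanish at the edge of its support. We avoid this difficulty by interpolating on $\Omega$, where the density is bounded below.

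\begin{lem}\label{lem:interp}
For all $U$, all $f\in\cF$ and $j=1,2$,
\[
\norm{D^jf(UX)}_P\le C\big(N\norm{D^{j-1}f(UX)}_P+N^j\sqrt\eps\norm{f}_\cH\big).
\]
\end{lem}

\begin{proof}
A convex body has Lipschitz boundary. For $p>1$ we therefore have the Sobolev interpolation inequality
$\norm{F}_{H^1(\Omega)}\le C\norm{F}_{L^2(\Omega)}^{1-1/p}\norm{F}_{H^p(\Omega)}^{1/p}$; see \cite{AF}. By Young's inequality,
\[
\norm{\nabla F}_{L^2(\Omega)}\le C\big(N\norm{F}_{L^2(\Omega)}+N^{1-p}\norm{F}_{H^p(\Omega)}\big).
\]
Take $F(x)=c+v(Ux)$ with scalar $v\in H^p(\R^d)$. Multiply $v(Ux)$ by a fixed smooth cutoff in the variables of $\ker U$. The Fourier transform of the product factorizes, which gives $\norm{v\circ U}_{H^p(\Omega)}\le C\norm{v}_{H^p}$, uniformly in $U$. It follows that $|c|\le C(\norm{F}_{L^2(\Omega)}+\norm{v}_{H^p})$. Since $|\nabla F(x)|=|\nabla v(Ux)|$, (A1) yields
\[
\norm{\nabla v(UX)}_P\le C\big(N\norm{c+v(UX)}_P+N^{1-p}\norm{v}_{H^p}\big).
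\]
Apply this with $p=q$ to the coordinates of $f$ in an orthonormal basis of $\cG$, and with $p=q-1$ to those of $\partial_if$. Sum the squares and use (\ref{eq:embed}).
\end{proof}

\begin{cor}\label{cor:pop}
For $|A|\le1$,
\begin{gather*}
\norm{r}_P+\sqrt\eps\norm{\bar f}_\cH\le Ca,\qquad \norm{Dr}_P\le CNa,\\
|P\ip{r,h_A}|\le Ca\gamma,\qquad \ip{b_n,A}=P\ip{r,h_A}+O(Na^2).
\end{gather*}
\end{cor}

\begin{proof}
Comparing $\bar f$ with $f^*$ gives the first bound. Lemma \ref{lem:interp} for $\bar f-f^*$, together with (B2), gives the second. By (\ref{eq:EL}),
$P\ip{r,h_A}=P\ip{r,h_A-\bar h_A}+\eps\ip{\bar f,\bar h_A}_\cH$, which gives the third. Finally, $\ip{b_n,A}=P\ip{r,h_A}-P\ip{r,\cD_Ar}$.
\end{proof}

This proves the bound on $b_n$ in Theorem \ref{thm:main}.

\subsection{Empirical norms and noise}

We obtain uniformity in $U$ from a net. Since $q>2+d/2$, functions in $H^q$ have H\"older continuous derivatives up to order two. By (\ref{eq:small}) and (\ref{eq:embed}), there is a deterministic set of at most $n^C$ matrices with orthonormal rows such that every $U$ has a neighbor $U'$ in the set with
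\begin{equation}\label{eq:net}
\sup_{x\in\Omega}|D^jf(Ux)-D^jf(U'x)|\le n^{-1}\sqrt\eps\norm{f}_\cH\qquad(f\in\cF,\ j=0,1,2).
\end{equation}
The right-hand sides in the next two lemmas absorb this error. It thus suffices to prove them for fixed matrices, with failure probability $O(n^{-K})$ for an arbitrarily large $K$.

\begin{lem}\label{lem:norms}
With probability tending to one, the following hold for all $U,U'$ and all $f,f'\in\cF$, where $F=f\circ U-f'\circ U'$:
\begin{align}
\norm{F}_P&\le C\big(\norm{F}_n+\ell\sqrt\eps\,(\norm{f}_\cH+\norm{f'}_\cH)\big),\label{eq:PtoN}\\
\norm{D^jf(UX)}_n&\le C\big(\norm{D^jf(UX)}_P+\ell N^j\sqrt\eps\norm{f}_\cH\big),\quad j=1,2.\label{eq:NtoP}
\end{align}
\end{lem}

\begin{proof}
We use the intrinsic dimension form of the operator Bernstein inequality \cite[Chapter 7]{Tropp}, \cite{Minsker}. Let $\Xi_i$ be i.i.d.\ centered self-adjoint Hilbert--Schmidt operators with $\norm{\Xi_i}\le L$ and $\norm{\E\Xi_i^2}\le v$. For $t\ge\sqrt{v/n}+L/(3n)$, it states that
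\[
\Pr\Big(\Big\lVert\frac1n\sum_i\Xi_i\Big\rVert>t\Big)\le C\Big(1+\frac{\Tr\E\Xi_1^2}{v}\Big)\exp\Big(-\frac{nt^2/2}{v+Lt/3}\Big).
\]
Let $\phi(X)$ be a vector of norm at most one in a separable Hilbert space, let $\Sigma=\E[\phi\otimes\phi]$, and let $\lambda=C_K(\log n)/n$. Take
$\Xi=(\Sigma+\lambda)^{-1/2}(\phi\otimes\phi-\Sigma)(\Sigma+\lambda)^{-1/2}$, $L=v=1/\lambda$ and $t=1/2$. The trace is at most $\lambda^{-2}$. For large $C_K$, with probability $1-O(n^{-K})$,
\[
|(P_n-P)\ip{w,\phi}^2|\le\tfrac12\big(P\ip{w,\phi}^2+\lambda|w|^2\big)\qquad\text{for all }w.
\]
Summing over a basis of $\cG$ extends this inequality to $\cG$-valued functions. Note that $\lambda\le C\ell^2\eps$.

For (\ref{eq:PtoN}), use $\phi=3^{-1/2}(1,k_n(\cdot-UX),k_n(\cdot-U'X))$, and bound the constant term of $F$ as in (\ref{eq:intercept}). For (\ref{eq:NtoP}), use the derivatives of order $j$ of $z\mapsto k_n(\cdot-z)$ at $z=UX$, divided by $CN^j$.
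\end{proof}

\begin{Notation}
We write $\cN_U(f)=\norm{f(UX)}_n+\sqrt\eps\norm{f}_\cH$.
\end{Notation}

\begin{lem}\label{lem:noise}
With probability tending to one, the following hold for all $U,U',f,f',F$ as in Lemma \ref{lem:norms}, all $|A|\le1$ and $j=1,2$:
\begin{align}
|P_n\ip{\xi,F}|&\le C\tau\big(\norm{F}_n+\sqrt\eps\,(\norm{f}_\cH+\norm{f'}_\cH)\big),\label{eq:noise0}\\
|P_n\ip{\xi,\cD_A^j(f\circ U)}|&\le C\tau\sum_{i=1}^j\big(\norm{D^if(UX)}_n+N^i\sqrt\eps\norm{f}_\cH\big),\label{eq:noise1}\\
|P_n\ip{\zeta_A,f(Z)}|&\le C\tau\,\cN_{U_0}(f).\label{eq:noisezeta}
\end{align}
\end{lem}

\begin{proof}
Fix $U,U'$, a bounded scalar weight $\varpi(x)$, and $p>d/2$. We claim that with probability $1-O(n^{-K})$, every function $S=c+\varpi\cdot(v\circ U+v'\circ U')$ satisfies
\begin{equation}\label{eq:claim}
|P_n\ip{\xi,S}|\le C\tau\big(\norm{S}_n+N^{-p}(\norm{v}_{H^p}+\norm{v'}_{H^p})\big).
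\end{equation}

Multiply $v$ by a smooth cutoff and expand it in the real trigonometric system $(e_\nu)_{\nu\in\mathbb Z^d}$ of a large cube, with $|e_\nu|\le1$. On $\{|z|\le R\}$ this gives a uniformly convergent series
\[
v=\sum_\nu v_\nu e_\nu,\qquad \sum_\nu(1+|\nu|)^{2p}|v_\nu|^2\le C\norm{v}_{H^p}^2 .
\]
Do the same for $v'$, and condition on $X_1,\dots,X_n$. Let $\Pi$ be the orthogonal projection of $\R^n$ onto the span of the sample values of $1$, $\varpi\cdot(e_\nu\circ U)$ and $\varpi\cdot(e_\nu\circ U')$ for $|\nu|\le N$. Its rank is at most $CN^d$, and we let it act on $\cG^n$ coordinatewise. Put $\tilde e_\nu=(I-\Pi)(\varpi\cdot(e_\nu\circ U))$, and define $\tilde e_\nu'$ similarly. Then $\norm{\tilde e_\nu}_n\le C$, and
\[
P_n\ip{\xi,S}=P_n\ip{\Pi\xi,S}+\sum_{|\nu|>N}\ip{v_\nu,P_n(\tilde e_\nu\xi)}+\sum_{|\nu|>N}\ip{v'_\nu,P_n(\tilde e'_\nu\xi)} .
\]

If $\eta_i$ are independent centered vectors in a Hilbert space with $|\eta_i|\le c_i$, the bounded differences inequality gives $|\sum\eta_i|\le(\sum c_i^2)^{1/2}(1+\sqrt{2t})$ with probability at least $1-e^{-t}$. The vector $\Pi\xi$, measured in $\norm{\cdot}_n$, is such a sum with $\sum c_i^2\le CN^d/n$. The sequence $(|\nu|^{-p}P_n(\tilde e_\nu\xi))_{|\nu|>N}$ is such a sum with
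\[
\sum c_i^2\le\frac Cn\sum_{|\nu|>N}|\nu|^{-2p}\le\frac{CN^{d-2p}}n ,
\]
and so is its primed version. Taking $t=K\log n$ and applying Cauchy--Schwarz proves (\ref{eq:claim}).

The case $\varpi=1$, $p=q$ gives (\ref{eq:noise0}), by (\ref{eq:embed}). Next, $\cD_A^j(f\circ U)$ is a combination, with bounded coefficients, of finitely many terms $\varpi(x)v(Ux)$. In each term $\varpi$ is a monomial of degree at most two and $v$ is a partial derivative of $f$ of some order $1\le i\le j$. Applying (\ref{eq:claim}) to each term with $p=q-i>d/2$ gives (\ref{eq:noise1}). For (\ref{eq:noisezeta}), condition on $Z_1,\dots,Z_n$ only, and replace $\xi$ by $\zeta_A$ for $A$ in a basis of $\T$.
\end{proof}

From now on we work on the event where Lemmas \ref{lem:norms} and \ref{lem:noise} hold. The symbol $o(1)$ denotes a quantity bounded on this event by a deterministic null sequence.

\begin{cor}\label{cor:transfer}
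For all $U$ and all $f\in\cF$,
\begin{equation}\label{eq:bernstein}
\norm{Df(UX)}_P+\norm{Df(UX)}_n\le C\ell N\,\cN_U(f).
\end{equation}
If $\ell N|\theta|$ is smaller than a suitable constant, then
\begin{equation}\label{eq:transfer}
\norm{f(U_\theta X)-f(Z)}_n\le C\ell N|\theta|\,\cN_{U_0}(f).
\end{equation}
\end{cor}

\begin{proof}
The first bound combines Lemmas \ref{lem:interp} and \ref{lem:norms}. For the second, let $M=\sup_{0\le t\le1}\norm{f(U_{t\theta}X)-f(Z)}_n$. Integrating (\ref{eq:bernstein}) along the path gives $M\le C\ell N|\theta|(\cN_{U_0}(f)+M)$, and the last term can be absorbed.
\end{proof}

\subsection{Localization}

\begin{prop}\label{prop:local}
There is a constant $C_0$ such that $|\hat\theta_n|\le C_0\ell\delta$. Uniformly over $|\theta|\le C_0\ell\delta$, with $U=U_\theta$,
\begin{gather}
\norm{\hat f_U(UX)-g(Z)}_n+\sqrt\eps\norm{\hat f_U}_\cH\le C\ell\delta,\label{eq:loc0}\\
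\norm{D\hat f_U(UX)-Dg(Z)}_n=o(1),\qquad \norm{D^2\hat f_U(UX)}_n\le CN.\label{eq:loc1}
\end{gather}
\end{prop}

\begin{proof}
For any $U$, put $F=\hat f_U\circ U$ and let $\Delta$ be the left-hand side of (\ref{eq:loc0}). Suppose that $J_n(U)\le J_n(U_{\theta'})$, and put $F^*=f^*\circ U_{\theta'}$ and $\rho=a+|\theta'|$. By (B2), $\sup_\Omega|F^*-g|\le C\rho$. Comparing the objectives at $F$ and $F^*$ gives
\[
\norm{F-g}_n^2+\eps\norm{\hat f_U}_\cH^2\le\norm{F^*-g}_n^2+\eps\norm{f^*}_\cH^2+2P_n\ip{\xi,F-F^*}.
\]
By (\ref{eq:noise0}), $\Delta^2\le C\rho^2+C\tau(\Delta+\rho)$, so $\Delta\le C(\delta+|\theta'|)$.

For $U=\hat U$ we may take $\theta'=0$. Then (\ref{eq:PtoN}), applied to $F-F^*$, gives $\norm{F-g}_P\le C\ell\delta$. Lemma \ref{lem:ident} yields the bound on $\hat\theta_n$. For $U=U_\theta$ we take $\theta'=\theta$ and obtain (\ref{eq:loc0}).

It follows that $\cN_U(\hat f_U-f^*)\le C\ell\delta$. By (\ref{eq:bernstein}) and (\ref{eq:small}), $D(\hat f_U-f^*)(UX)$ is $o(1)$ in both $\norm{\cdot}_n$ and $\norm{\cdot}_P$. Also $Df^*(Ux)-Dg(z)\to0$ uniformly on $\Omega$, since $Na\to0$ and $Dg$ is continuous. This proves the first part of (\ref{eq:loc1}) and shows that $\norm{D\hat f_U(UX)}_P\le C$. Lemma \ref{lem:interp} and (\ref{eq:NtoP}) now give
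$\norm{D^2\hat f_U(UX)}_n\le C(N+\ell^2N^2\delta)\le CN$.
\end{proof}

\section{First and second variation}\label{sec:variation}

\subsection{Variation formulas}

\begin{lem}\label{lem:formulas}
The function $j_A(t)=J_n(U_{tA})$ is $C^2$. With $U=U_{tA}$ and $F=\hat f_U\circ U$,
\begin{align*}
j_A'(t)&=-P_n\ip{\Phi-F,\cD_AF},\\
j_A''(t)&=\min_{h\in\cF}\Big\{\norm{\cD_AF-h(UX)}_n^2+\eps\norm{h}_\cH^2+2P_n\ip{\Phi-F,\cD_A(h\circ U)}\Big\}\\
&\qquad-P_n\ip{\Phi-F,\cD_A^2F}.
\end{align*}
\end{lem}

\begin{proof}
Give $\cF$ the Hilbert norm $(|c|^2+\norm{u}_\cH^2)^{1/2}$. Since $\kappa_n$ has a fourth moment, the evaluation operator $f\mapsto(f(U_{tA}X_i))_{i\le n}$ is $C^2$ in $t$. Its first two derivatives are the sample values of $\cD_A(f\circ U_{tA})$ and $\cD_A^2(f\circ U_{tA})$.

Let $I(f,t)$ be the objective in (\ref{eq:Jn}) at $U_{tA}$. Its Hessian in $f$ is $I_{ff}[h,h]=\norm{h(UX)}_n^2+\eps\norm{h}_\cH^2$, which is coercive by (\ref{eq:intercept}). By the implicit function theorem, $j_A'=I_t$ and
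$j_A''=I_{tt}+\min_h\{I_{ff}[h,h]-2I_{tf}[h]\}$, all evaluated at $\hat f_U$. Direct differentiation gives the stated value of $I_t$, together with
\begin{align*}
I_{tt}&=\norm{\cD_AF}_n^2-P_n\ip{\Phi-F,\cD_A^2F},\\
I_{tf}[h]&=P_n\ip{h(UX),\cD_AF}-P_n\ip{\Phi-F,\cD_A(h\circ U)} .
\end{align*}
Completing the square finishes the proof.
\end{proof}

\subsection{Second variation near the central subspace}

The leading part of $j_A''$ is itself a ridge regression. We show that it removes $h_A$ from $\cD_Ag$ and leaves $\zeta_A$. Let $\tilde h_A$ minimize
\[
Q_A(h)=\norm{\cD_Ag-h(Z)}_n^2+\eps\norm{h}_\cH^2 .
\]
It is linear in $A$ and depends on the sample only through $X_1,\dots,X_n$.

\begin{lem}\label{lem:partial}
Uniformly over $|A|\le1$,
\begin{equation}\label{eq:htilde}
\norm{\tilde h_A-h_A}_n+\sqrt\eps\norm{\tilde h_A}_\cH=O_P(\gamma+\tau).
\end{equation}
Suppose that $|\theta|\le C_0\ell\delta$ and that $S\in\cG^n$ satisfies $\norm{S-\cD_Ag}_n=o(1)$. Let $\check h$ minimize $Q(h)=\norm{S-h(U_\theta X)}_n^2+\eps\norm{h}_\cH^2$. Then, uniformly over such $A,\theta,S$,
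\[
Q(\check h)=\ip{HA,A}+o_P(1),\qquad \norm{S-\check h(U_\theta X)-\zeta_A}_n=o_P(1).
\]
\end{lem}

\begin{proof}
The inequality $Q_A(\tilde h_A)\le Q_A(\bar h_A)$ reads
\[
\norm{\tilde h_A-h_A}_n^2+\eps\norm{\tilde h_A}_\cH^2\le\norm{\bar h_A-h_A}_n^2+\eps\norm{\bar h_A}_\cH^2+2P_n\ip{\zeta_A,\tilde h_A-\bar h_A}.
\]
The first two terms on the right have total expectation at most $\gamma^2$. Bounding the third by (\ref{eq:noisezeta}) and solving the quadratic inequality gives (\ref{eq:htilde}) for each $A$. Uniformity follows from linearity. In particular,
\[
\min Q_A=\norm{\zeta_A}_n^2+o_P(1)=\ip{HA,A}+o_P(1).
\]

By (\ref{eq:transfer}) and (\ref{eq:small}), for all $h\in\cF$,
\begin{align*}
\big|\sqrt{Q(h)}-\sqrt{Q_A(h)}\big|&\le\norm{S-\cD_Ag}_n+\norm{h(U_\theta X)-h(Z)}_n\\
&\le o(1)\big(1+\cN_{U_0}(h)\big)\le o(1)\big(1+\sqrt{Q_A(h)}\big).
\end{align*}
Since $Q_A(0)\le C$, it follows that $Q(\check h)$ and $Q_A(\check h)$ both equal $\min Q_A+o(1)$. This gives the claim on $Q(\check h)$. It also gives $\norm{\check h(Z)-\tilde h_A(Z)}_n^2\le Q_A(\check h)-\min Q_A=o(1)$. Together with (\ref{eq:htilde}) and the bound on $\norm{\check h(U_\theta X)-\check h(Z)}_n$ just used, this proves the last claim.
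\end{proof}

\begin{prop}\label{prop:second}
Uniformly over $|A|=1$ and $|t|\le C_0\ell\delta$,
\[
j_A''(t)=\ip{HA,A}+o_P(1).
\]
\end{prop}

\begin{proof}
Use the notation of Lemma \ref{lem:formulas}, and write $\Phi-F=\xi+(g-F)$. We bound the terms containing $\xi$ by (\ref{eq:noise1}), and those containing $g-F$ by Cauchy--Schwarz. Proposition \ref{prop:local} and (\ref{eq:bernstein}) give
\begin{align*}
|P_n\ip{\Phi-F,\cD_A^2F}|&\le C(\tau+\ell\delta)(N+N^2\ell\delta)=o(1),\\
|P_n\ip{\Phi-F,\cD_A(h\circ U)}|&\le C(\tau+\ell\delta)\,\ell N\,\cN_U(h)=o(1)\,\cN_U(h).
\end{align*}
By (\ref{eq:loc1}), $S=\cD_AF=D\hat f_U(UX)U\Lambda_AX$ satisfies $\norm{S-\cD_Ag}_n=o(1)$. For the corresponding $Q$ we have $\cN_U(h)\le C(1+Q(h))$. Hence $j_A''(t)=(1+o(1))\min Q+o(1)$, and Lemma \ref{lem:partial} applies.
\end{proof}

\subsection{First variation at the central subspace}

Define $s_n\in\T$ by $\ip{s_n,A}=-j_A'(0)$.

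\begin{prop}\label{prop:first}
We have $s_n=P_n\psi+b_n+o_P(n^{-1/2})$.
\end{prop}

\begin{proof}
Fix $A$ with $|A|=1$, and let $u=\hat f_{U_0}-\bar f\in\cF$. Since $r$ is deterministic, Corollary \ref{cor:pop} and Markov's inequality give $\norm{r}_n=O_P(a)$ and $\norm{Dr}_n=O_P(Na)$.

\begin{itemize}\item Step 1: Size of $u$.\end{itemize}

Subtracting (\ref{eq:EL}) from the empirical Euler--Lagrange equation gives, for all $h\in\cF$,
\begin{equation}\label{eq:u}
P_n\ip{u,h}+\eps\ip{u,h}_\cH=P_n\ip{\xi,h}+L(h),\qquad L(h)=(P_n-P)\ip{r,h}.
\end{equation}
The functional $L$ is represented by the centered empirical mean of the pair $(r(Z),\,k_n(\cdot-Z)r(Z))$. This mean has expected squared norm at most $2\norm{r}_P^2/n$. By (\ref{eq:intercept}), uniformly in $h$,
\begin{equation}\label{eq:L}
|L(h)|\le O_P(a/\sqrt n)\,(\norm{h}_n+\norm{h}_\cH)\le O_P(\tau)\,\cN_{U_0}(h).
\end{equation}
Take $h=u$ in (\ref{eq:u}) and use (\ref{eq:noise0}), and then (\ref{eq:bernstein}). This gives
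\[
\cN_{U_0}(u)=O_P(\tau),\qquad \norm{Du}_n=O_P(\ell N\tau).
\]

\begin{itemize}\item Step 2: Removing the higher order terms.\end{itemize}

By Lemma \ref{lem:formulas}, $\ip{s_n,A}=P_n\ip{\xi+r-u,\cD_A\bar f+\cD_Au}$. We split this as
\[
P_n\ip{\xi-u,\cD_Ag}+P_n\ip{r,\cD_A\bar f}-P_n\ip{\xi-u,\cD_Ar}+P_n\ip{\xi+r-u,\cD_Au}.
\]
The fourth term is $O_P(\delta\ell N\tau)$, by Step 1, (\ref{eq:noise1}) and Cauchy--Schwarz. In the third term, $P_n\ip{\xi,\cD_Ar}$ is centered with standard deviation $O(Na/\sqrt n)$, and $P_n\ip{u,\cD_Ar}=O_P(\tau Na)$. The second term has mean $\ip{b_n,A}$. By (\ref{eq:embed}), its standard deviation is at most
\[
Cn^{-1/2}\norm{r}_P\sup|D\bar f|\le Cn^{-1/2}a\cdot Na/\sqrt\eps\le CaN\tau .
\]
By (B3), we conclude that
\[
\ip{s_n,A}=P_n\ip{\xi-u,\cD_Ag}+\ip{b_n,A}+o_P(n^{-1/2}).
\]

\begin{itemize}\item Step 3: The linear term.\end{itemize}

Test the Euler--Lagrange equation of $Q_A$ against $u$, and test (\ref{eq:u}) against $\tilde h_A$. This gives
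\[
P_n\ip{u,\cD_Ag}=P_n\ip{u,\tilde h_A}+\eps\ip{u,\tilde h_A}_\cH=P_n\ip{\xi,\tilde h_A}+L(\tilde h_A).
\]
Therefore
\[
P_n\ip{\xi-u,\cD_Ag}=\ip{P_n\psi,A}+P_n\ip{\xi,h_A-\tilde h_A}-L(\tilde h_A).
\]
Given the inputs, the middle term is centered with variance at most $4\norm{h_A-\tilde h_A}_n^2/n$. By (\ref{eq:htilde}) it is $o_P(n^{-1/2})$.

It remains to bound $L(\tilde h_A)$. When $n\eps\ge1$, (\ref{eq:L}) and (\ref{eq:htilde}) give
\[
L(\tilde h_A)=O_P\Big(\frac a{\sqrt n}+\frac{a\gamma}{\sqrt{n\eps}}+a\tau\Big).
\]
When $n\eps<1$, we use (\ref{eq:EL}) to write
\[
L(\tilde h_A)=P_n\ip{r,\tilde h_A-h_A}+(P_n-P)\ip{r,h_A}+P\ip{r,h_A}-\eps\ip{\bar f,\tilde h_A}_\cH .
\]
This is $O_P(a/\sqrt n+a\gamma+a\tau)$, by (\ref{eq:htilde}), Corollary \ref{cor:pop} and the boundedness of $h_A$. In both cases (B3) shows that $L(\tilde h_A)=o_P(n^{-1/2})$.
\end{proof}

\subsection{Proof of the expansion}

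\begin{proof}[Proof of Theorem \ref{thm:main}]
By Taylor's formula and Proposition \ref{prop:second}, uniformly over $|\theta|\le C_0\ell\delta$,
\[
J_n(U_\theta)-J_n(U_0)=-\ip{s_n,\theta}+\tfrac12\ip{H\theta,\theta}+o_P(1)|\theta|^2 .
\]
By Proposition \ref{prop:local}, $\hat\theta_n$ lies in this ball. So does $\theta^\circ=H^{-1}s_n$, with probability tending to one, because $b_n=o(a)$ and $n^{-1/2}=o(\tau)$. The inequality $J_n(U_{\hat\theta_n})\le J_n(U_{\theta^\circ})$ now gives
\[
\ip{H(\hat\theta_n-\theta^\circ),\hat\theta_n-\theta^\circ}\le o_P(1)\big(|\hat\theta_n|^2+|\theta^\circ|^2\big).
\]
Since $H$ is positive definite, $|\hat\theta_n-\theta^\circ|\le o_P(1)|\theta^\circ|$. Proposition \ref{prop:first} yields the expansion. The remaining assertions follow from the central limit theorem for the bounded centered variable $\psi$.
\end{proof}

\subsection{Confidence regions}

Complete $\hat U$ to an orthogonal matrix $\hat O$, and write $\hat OX=(\hat Z,\hat W)$ and $\hat f=\hat f_{\hat U}$. Let $\hat\zeta_A$ be the residual in the ridge regression of $D\hat f(\hat Z)A\hat W$ on $\hat Z$, with the same kernel and the same $\eps$. Let $\hat\xi$ be $\Phi$ minus the projection of $\hat f(\hat Z)$ onto the unit ball of $\cG$. Define
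\[
\ip{\hat HA,A'}=P_n\ip{\hat\zeta_A,\hat\zeta_{A'}},\qquad
\ip{\hat VA,A'}=P_n\big[\ip{\hat\xi,\hat\zeta_A}\ip{\hat\xi,\hat\zeta_{A'}}\big].
\]
Let $\vartheta(\cS)$ be a coordinate of the subspace $\cS$ in the frame $(\hat Z,\hat W)$. All these quantities can be computed from the sample.

\begin{cor}\label{cor:wald}
If $b_n=o(n^{-1/2})$ and $V$ is invertible, then
\[
n\,\big|\hat V^{-1/2}\hat H\,\vartheta(\cS_0)\big|^2\ \Rightarrow\ \chi^2_{d(m-d)} .
\]
\end{cor}

\begin{proof}
Another choice of frame acts on $\T$ by an orthogonal map and leaves the statistic unchanged. We may thus take $\hat O=e^{\Lambda_{\hat\theta_n}}$, for which $\vartheta(\cS_0)=-\hat\theta_n$. Proposition \ref{prop:local} and Lemma \ref{lem:partial} give $\norm{\hat\xi-\xi}_n=o_P(1)$ and $\norm{\hat\zeta_A-\zeta_A}_n=o_P(1)$. Since $\hat\xi$ and $\zeta_A$ are bounded, $\hat H\to H$ and $\hat V\to V$ in probability. Now apply (\ref{eq:CLT}).
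\end{proof}

\section{Gaussian kernels with shrinking bandwidth}\label{sec:gaussian}

We write $C^s$ for the functions on $\R^d$ that are locally in the H\"older class of order $s$.

\begin{thm}[Asymptotic normality]\label{thm:gauss}
Let $g\in C^s$ with $s>1$. Let $k_n(z)=\exp(-|z|^2/2\sigma_n^2)$, with $\sigma_n=n^{-\alpha}$ and $\eps_n=n^{-\beta}$ for some $\alpha,\beta>0$. Suppose that one of the following holds.
\begin{enumerate}
\item $\alpha\ge\frac1{2s}$ and $1+\alpha d\le\beta<1+\frac{1-2\alpha}3$.
\item $\mu$ is the restriction of a $C^{s-1}$ function, and
\[
\tfrac12+\alpha(d+1)<\beta\le\min\{1,\alpha(2s+d)\}.
\]
\end{enumerate}
Then the tuning is admissible, $b_n=o(n^{-1/2})$, and (\ref{eq:CLT}) holds.

If $s>1+3d/2$, the first case is satisfied by $\alpha=1/(2s)$ and $\beta=1+\alpha d$. If $s>1+d/2$, the inequalities in the second case are satisfied by $\alpha=1/(2s+d)$ and $\beta=1$.
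\end{thm}

\begin{proof}
Here $\kappa_n(\omega)=(\sigma^2/2\pi)^{d/2}e^{-\sigma^2|\omega|^2/2}$. So (B1) holds for every $q$, with $N=\sigma^{-1}\eps^{-1/(2q)}$. Below, $x_n\lesssim y_n$ means $x_n\le Cn^\eta y_n$, where $\eta>0$ can be made arbitrarily small by taking $q$ large. Thus $N\lesssim n^\alpha$.

We approximate by convolution, as in \cite[Lemma 4.3]{vdVvZ}. After multiplying by a cutoff, we may assume that $g$ has compact support. Let $\chi$ be a real even Schwartz function with integral one, whose Fourier transform is constant near the origin and supported in the unit ball. Put $\chi_\sigma=\sigma^{-d}\chi(\cdot/\sigma)$ and $f^*=\chi_\sigma*g$. All higher moments of $\chi$ vanish, so Taylor's formula gives
\[
\sup|f^*-g|\le C\sigma^s,\qquad \sup|Df^*-Dg|\le C\sigma^{s-1}.
\]
Since $\kappa_n\ge c\sigma^d$ on $\{|\omega|\le1/\sigma\}$, Plancherel's theorem gives $\norm{f^*}_\cH^2\le C\sigma^{-d}$. Hence (B2) holds with $a=\sigma^s+(\eps\sigma^{-d})^{1/2}$.

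Extend $h_A$ by zero outside $U_0\Omega$. Then $\chi_\sigma*h_A\to h_A$ in $L^2(\R^d)$, and $Z$ has a bounded density. Therefore $\gamma\le o(1)+C(\eps\sigma^{-d})^{1/2}$, which tends to zero in both cases. In the second case we may instead use a compactly supported $C^{s-1}$ extension of $h_A$, which gives $\gamma\le Ca/\sigma$.

In the first case, $a\le2n^{-1/2}$, $\ell^2\lesssim n^{\beta-1}$ and $\tau^2\le\delta^2\lesssim n^{\beta-2}$. So
\[
\sqrt n\,\ell N\tau\delta\lesssim n^{\frac32(\beta-1)+\alpha-\frac12},
\]
and the exponent is negative. Also $a\gamma=o(n^{-1/2})$, and $Na^2=o(n^{-1/2})$ because $\alpha<1/2$.

In the second case, $a^2\asymp n^{\alpha d-\beta}$, $\ell\lesssim1$ and $\tau\lesssim a$. So
\[
\ell N\tau\delta+a\gamma+Na^2\lesssim n^{\alpha(d+1)-\beta},
\]
and the exponent is less than $-1/2$. In both cases Theorem \ref{thm:main} applies for large $q$ and gives $b_n=o(n^{-1/2})$.
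\end{proof}

\begin{eg}
Let $k_Y$ be a Gaussian kernel, and let $Y=m_1(Z)+m_2(Z)e$. Suppose that $m_1,m_2$ are smooth, and that $e$ is independent of $X$ and has all moments. The map $y\mapsto k_Y(\cdot,y)$ has bounded derivatives of all orders, so $g\in C^s$ for every $s$. If $Z$ is the projection onto the central subspace, the first case of Theorem \ref{thm:gauss} covers every input density satisfying (A1), continuous or not.
\end{eg}

\section{Fixed kernels}\label{sec:fixed}

We now keep the kernel $k$ fixed, as in \cite{FBJ09}, and assume that
\begin{equation}\label{eq:decay}
\kappa(\omega)\le C(1+|\omega|^2)^{-q}\quad\text{for some } q>\max\{d+1,\ 2+d/2\}.
\end{equation}
This covers Gaussian kernels, for which $q$ is arbitrary, and sufficiently smooth Mat\'ern kernels.

Let $T$ be the operator on centered functions in $L^2(P_Z;\cG)$ that sends $\varphi$ to the centered version of $\E[k(\cdot-Z)\varphi(Z)]$. It is self-adjoint, positive and injective, since
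$P\ip{\varphi,T\varphi}=\int|\E[e^{i\omega\cdot Z}\varphi(Z)]|^2\kappa(\omega)\,d\omega$. By (\ref{eq:integral}),
\begin{equation}\label{eq:resolvent}
r=\eps(T+\eps)^{-1}(g-\E g(Z)).
\end{equation}

\subsection{Upper bound and limit law}

\begin{thm}\label{thm:fixed}
Assume (\ref{eq:decay}), that $g\in\cF$, and that $c/n\le\eps_n\le n^{-\eta}$ for some $c,\eta>0$. Then the tuning is admissible, and the following hold.
\begin{enumerate}
\item $b_n=o(\sqrt{\eps_n})$. In particular $\hat\theta_n=O_P(\sqrt{\eps_n})$, and (\ref{eq:CLT}) holds if $\eps_n\asymp1/n$.
\item If $\E[W|Z]$ is constant, then (\ref{eq:CLT}) holds over the whole range of $\eps_n$.
\item Suppose that $g-\E g(Z)=T\varphi$ for a centered $\varphi\in L^2(P_Z;\cG)$. Define $b\in\T$ by $\ip{b,A}=P\ip{\varphi,h_A}$. Then
\[
\hat\theta_n=H^{-1}(P_n\psi+\eps_nb)+o_P(n^{-1/2}+\eps_n).
\]
If $\sqrt n\,\eps_n\to\lambda<\infty$, then $\sqrt n\,\hat\theta_n\Rightarrow\mathrm{Normal}(\lambda H^{-1}b,H^{-1}VH^{-1})$. If $\sqrt n\,\eps_n\to\infty$, then $\hat\theta_n/\eps_n\to H^{-1}b$ in probability.
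\end{enumerate}
\end{thm}

\begin{proof}
Conditions (B1) and (B2) hold with $N=\eps^{-1/(2q)}$, $f^*=g$ and $a=\sqrt\eps$. Since $T$ is injective, $\cF$ is dense in $L^2(P_Z;\cG)$. So $\gamma\to0$ and $a\gamma=o(\sqrt\eps)$. Moreover $\ell^2\le C\log n$ and $\tau^2\le CN^d(\log n)/n$, so
\[
\sqrt n\,\ell N\tau\delta\le C(\log n)^{3/2}\Big(\eps^{\frac12-\frac{1+d/2}{2q}}+n^{\frac{d+1}{2q}-\frac12}\Big)\to0 .
\]
This proves admissibility.

The first statement follows from $|b_n|\le C\sqrt\eps\,(\gamma+N\sqrt\eps)$. The second follows from Lemma \ref{lem:pairs}. For the third, (\ref{eq:resolvent}) and the spectral theorem give $r/\eps=T(T+\eps)^{-1}\varphi\to\varphi$ in $L^2(P)$. By Corollary \ref{cor:pop}, $\cD_A\bar f\to\cD_Ag$ in $L^2(P)$. So (\ref{eq:b}) gives $b_n/\eps_n\to b$.
\end{proof}

\subsection{Lower bounds}

In this subsection $m=2$, $d=1$, and $k$ is a Gaussian kernel of any fixed bandwidth. Let $Y\in\{-1,1\}$, and let $k_Y$ be any kernel that separates the two labels. Then $\Phi=c_0+Ye$ with $c_0,e\in\cG$ and $e\ne0$. The bias $b_n$ is $|e|^2$ times the one computed from the scalar link $\E[Y|Z]$, so we work with scalar links. Any nonconstant $C^1$ function with $|g|\le1$ on $[-1,1]$ defines a model satisfying (A2).

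Given a function $\mu$ on $[-1,1]$ with $|\mu|\le1/6$, let $X$ have density
\begin{equation}\label{eq:design}
\tfrac14\big(1+3w\mu(z)\big)\quad\text{on }[-1,1]^2 .
\end{equation}
Then (A1) holds, $Z$ is uniform, and $\E[W|Z]=\mu(Z)$. In particular, $T$ and $r$ do not depend on $\mu$.

\begin{prop}\label{prop:analytic}
There is a model with analytic link, analytic density on $\Omega$, and $\Cov(X)=I/3$, to which Theorem \ref{thm:fixed}(3) applies with $b\ne0$. For this model and $c/n\le\eps_n\le n^{-\eta}$, KDR is $\sqrt n$-consistent if and only if $\sqrt n\,\eps_n$ is bounded.
\end{prop}

\begin{proof}
Take $\varphi(z)=z$ and $g(z)=\E[k(z-Z)Z]$. This function lies in $\cF$, is odd and entire, is bounded by $1/2$, and vanishes at infinity. It is not zero, as $T$ is injective. So $g'$ is not constant on $[-1,1]$, and the component $\rho$ of $zg'(z)$ orthogonal to $z$ in $L^2[-1,1]$ is nonzero.

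Let $\mu=c'\rho$ in (\ref{eq:design}), with a small $c'>0$. Since $\rho$ is odd and orthogonal to $z$, the variable $W$ is uniform and uncorrelated with $Z$. Finally,
\[
\E[\varphi(Z)g'(Z)\mu(Z)]=c'\,\E[\rho(Z)^2]>0 .\qedhere
\]
\end{proof}

Among all links in $\cF$ and all continuous densities, the bias can be much larger.

\begin{thm}[Sharpness of the exponent]\label{thm:lower}
Let $\eps_n=n^{-\beta}$ with $0<\beta<1$. For every $\rho>1/2$ there is a model satisfying (A1) and (A2), with $g\in\cF$, for which $\hat\theta_n$ is not $O_P(n^{-\beta\rho})$.
\end{thm}

\begin{proof}
We may decrease $\rho$ so that $\rho<1$ and $\beta\rho<1/2$. Choose $q$ in (\ref{eq:decay}) with $\frac12+\frac1{2q}<\rho<1-\frac1{2q}$. Let $\cH_k$ be the scalar reproducing kernel Hilbert space of $k$. Let $\mathcal R_n:\cH_k\to L^1(P_Z)$ be the bounded linear map $g\mapsto r$ given by (\ref{eq:resolvent}).

\begin{itemize}\item Step 1: The norms $\eps_n^{-\rho}\norm{\mathcal R_n}$ are unbounded.\end{itemize}

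The scalar operator $T$ is compact and injective. It has unit eigenfunctions $e_j$ with positive eigenvalues $\lambda_j\to0$. The function $u_j=\lambda_j^{-1/2}\E[k(\cdot-Z)e_j(Z)]$ has norm one in $\cH_k$, and its centered version is $\lambda_j^{1/2}e_j$. So $\norm{e_j}_{H^q(-1,1)}\le C\lambda_j^{-1/2}$. By Sobolev embedding and interpolation,
\[
\sup|e_j|\le C\norm{e_j}_{H^1(-1,1)}\le C\lambda_j^{-1/(2q)},\qquad\text{so}\qquad \norm{e_j}_{L^1}\ge c\lambda_j^{1/(2q)} .
\]
Choose $n_j$ with $\eps_{n_j}/\lambda_j\to1$. Then
\[
\norm{\mathcal R_{n_j}u_j}_{L^1}=\frac{\eps_{n_j}\lambda_j^{1/2}}{\lambda_j+\eps_{n_j}}\norm{e_j}_{L^1}\ge c\,\eps_{n_j}^{\frac12+\frac1{2q}},
\]
which proves the claim.

\begin{itemize}\item Step 2: Choosing the model.\end{itemize}

By the Banach--Steinhaus theorem, $\sup_n\eps_n^{-\rho}\norm{\mathcal R_ng}_{L^1}=\infty$ for a dense set of $g\in\cH_k$. The set of $g\in\cH_k$ with $|g|<1$ and $g'>0$ on $[-1,1]$ is open. It is nonempty, since it contains a small multiple of a wide dilate of any band-limited Schwartz function with positive derivative at zero. Fix $g$ in both sets, and write $r_n=\mathcal R_ng$.

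The functional $h\mapsto\E[r_n(Z)h(Z)]$ on $C[-1,1]$ has norm $\norm{r_n}_{L^1}$. A second application of the Banach--Steinhaus theorem gives a continuous $h$ with $\sup_n\eps_n^{-\rho}|\E[r_nh]|=\infty$. Take $\mu=c'h/g'$ in (\ref{eq:design}), with a small $c'>0$.

\begin{itemize}\item Step 3: Conclusion.\end{itemize}

By Corollary \ref{cor:pop},
\[
b_n=c'|e|^2\,\E[r_nh]+O\big(\eps_n^{1-1/(2q)}\big).
\]
So $\eps_n^{-\rho}|b_n|\to\infty$ along a subsequence. Since $n^{-1/2}=o(\eps_n^\rho)$, Theorem \ref{thm:main} shows that $\eps_n^{-\rho}|\hat\theta_n|\to\infty$ in probability along that subsequence.
\end{proof}

\subsection{Discussions}

\begin{enumerate}
\item Condition (\ref{eq:FBJ}) asks that the number $n\eps_n$ added to the diagonal of the Gram matrix grow faster than $\sqrt n$. By Proposition \ref{prop:analytic}, this can exclude the rate $n^{-1/2}$ even for a very regular model with standardized inputs. Theorem \ref{thm:fixed}(1) shows that keeping this number constant restores the rate.

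\item The covariance in (\ref{eq:CLT}) depends on $k_Y$ but not on the input kernel. The input kernel and the ridge parameter affect the first order behavior only through $b_n$.

\item If $W$ is independent of $Z$, or if $X$ is spherically symmetric, then $b_n=0$ by Lemma \ref{lem:pairs}. Experiments with such inputs will not reveal the bias.

\item Our results concern the global minimizer, with known $d$, deterministic tuning, and inputs satisfying (A1). We do not claim that the smoothness thresholds in Theorem \ref{thm:gauss} are optimal, or that KDR is semiparametrically efficient. The rate for a fixed Gaussian kernel and a general link outside $\cF$ is not determined here.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AF} R.~A. Adams and J.~J.~F. Fournier. \emph{Sobolev Spaces}, second edition. Academic Press, 2003.

\bibitem{CLLR} Y.~Chen, Y.~Li, K.~Liu and F.~Ruan. Kernel learning in ridge regression ``automatically'' yields exact low rank solution. arXiv preprint, 2023.

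\bibitem{Cook} R.~D. Cook. \emph{Regression Graphics}. Wiley, 1998.

\bibitem{DN} S.~G. Donald and W.~K. Newey. Series estimation of semilinear models. \emph{J. Multivariate Anal.} 50, 1994.

\bibitem{FBJ04} K.~Fukumizu, F.~R. Bach and M.~I. Jordan. Dimensionality reduction for supervised learning with reproducing kernel Hilbert spaces. \emph{J. Mach. Learn. Res.} 5, 2004.

\bibitem{FBJ09} K.~Fukumizu, F.~R. Bach and M.~I. Jordan. Kernel dimension reduction in regression. \emph{Ann. Statist.} 37, 2009. arXiv:0908.1854.

\bibitem{FL} K.~Fukumizu and C.~Leng. Gradient-based kernel dimension reduction for regression. \emph{J. Amer. Statist. Assoc.} 109, 2014. Preliminary version: arXiv:1109.0455.

\bibitem{Huang} S.~Huang, H.~Labarri\`ere, E.~De Vito, T.~Poggio and L.~Rosasco. Learning multi-index models with hyper-kernel ridge regression. arXiv preprint, 2025.

\bibitem{Ichimura} H.~Ichimura. Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. \emph{J. Econometrics} 58, 1993.

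\bibitem{KP} A.~K. Kuchibhotla and R.~K. Patra. Efficient estimation in single index models through smoothing splines. \emph{Bernoulli} 26, 2020.

\bibitem{Li91} K.-C. Li. Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86, 1991.

\bibitem{LR} Y.~Li and F.~Ruan. A variational analysis of kernel learning with learnable linear transformations. arXiv preprint, 2025.

\bibitem{MaZhu} Y.~Ma and L.~Zhu. A semiparametric approach to dimension reduction. \emph{J. Amer. Statist. Assoc.} 107, 2012.

\bibitem{MvdG} E.~Mammen and S.~van de Geer. Penalized quasi-likelihood estimation in partial linear models. \emph{Ann. Statist.} 25, 1997.

\bibitem{Minsker} S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.} 127, 2017.

\bibitem{Rice} J.~Rice. Convergence rates for partially splined models. \emph{Statist. Probab. Lett.} 4, 1986.

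\bibitem{Tropp} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.

\bibitem{vdVvZ} A.~W. van der Vaart and J.~H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. \emph{Ann. Statist.} 37, 2009. arXiv:0908.3556.

\bibitem{Xia} Y.~Xia. A constructive approach to the estimation of dimension reduction directions. \emph{Ann. Statist.} 35, 2007. arXiv:math/0701761.

\end{thebibliography}

\end{document}
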